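\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Retr}{\mathrm{Retr}}

\title{A short complexity proof for the Riemannian\\ dimension-reduced second order method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\Ord(1/\epsilon^{3/2})$ iteration bound of Tang, Toh, Xiao and Ye for their Riemannian dimension-reduced second order method (RDRSOM), with the same hypotheses and the same constant. The proof has no lemmas and does not use the semidefinite optimality condition of the cubic subproblem. It only uses that the step $d$ is stationary and is no worse than $-d$. We also show that local optimality and model decrease cannot replace this comparison, and that the same calculation gives the best possible constant for a fixed regularization parameter.
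\end{abstract}

\section{Introduction}
\subsection{Riemannian optimization}
This note concerns the problem
\begin{equation}\label{prob}
\min\{f(x):\ x\in\M\},
\end{equation}
where $\M$ is a Riemannian submanifold of a finite-dimensional Euclidean space $\E$ and $f$ is twice continuously differentiable. For $\M=\E$ and a Lipschitz Hessian, Nesterov and Polyak \cite{NP} showed that the cubic regularized Newton method reaches gradient norm $\epsilon$ in $\Ord(1/\epsilon^{3/2})$ iterations. Cartis et al.\ \cite{CGT} allowed approximate Hessians and minimization over subspaces, and Agarwal et al.\ \cite{ABBC} treated manifolds. Building on the Euclidean method DRSOM of Zhang et al.\ \cite{DRSOM}, Tang et al.\ \cite{TTXY} introduced RDRSOM, which minimizes a cubic model over a subspace of the tangent space. Their main result \cite[Theorem 2.4]{TTXY} is an explicit $\Ord(1/\epsilon^{3/2})$ bound. It covers all bounded regularization parameters $\gamma_k\ge M$, where $M$ controls the model errors.

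\subsection{Analysis of the cubic step}
Since \cite{NP}, such bounds have been derived from two estimates: a step of length $r$ lowers $f$ by at least a multiple of $r^3$, and the next gradient norm is at most a multiple of $r^2$. We keep this outline. The nonconvexity of the model
\[
\ip{g}{d}+\tfrac12\ip{Hd}{d}+\tfrac{\gamma}{6}\|d\|^3,\qquad d\in\V,
\]
matters only in the first estimate, to which there are two usual routes.

The first route uses the theorem that a global minimizer $d$ satisfies
\begin{equation}\label{psd}
\ip{Hv}{v}+\tfrac{\gamma}{2}\|d\|\,\|v\|^2\ge0\qquad\text{for all }v\in\V;
\end{equation}
see \cite[Section 5]{NP} and \cite[Part I, Theorem 3.1]{CGT}. This is the route of \cite{NP}, of the subspace analysis of Zhao et al.\ \cite{ZLD}, and of \cite{TTXY}, whose Lemma 2.3 quotes the case $v=d$ as second order optimality. Inequality \eqref{psd} needs its own proof: for $v=d$, the ordinary second derivative test gives it only with $\gamma$ in place of $\gamma/2$.

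The second route, taken by Birgin et al.\ \cite{BGMST} and in \cite{ABBC}, compares $d$ with $0$. It is elementary, but those algorithms include an acceptance test. RDRSOM has no such test, and the comparison gives only the decrease $(\gamma-M)r^3/6$, which vanishes at the permitted value $\gamma=M$. Proposition~\ref{local} shows that this route cannot yield the full theorem.

In this work we compare $d$ with $-d$. The quadratic and cubic terms cancel, leaving $\ip{g}{d}\le0$. Both estimates then take one line each in terms of the vector $w=g+Hd$, and we apply them at a single iteration. Thus \eqref{psd} and its proof are not needed, and the argument contains no lower bound on curvature.

The comparison itself is not new. Cristofari et al.\ \cite[Theorem 2(a)]{CDL}, extending work of Lucidi et al.\ \cite{LPR}, use it to escape from nonglobal stationary points of the cubic model. The proof of their Lemma 1 also contains the standard formula for the model value at a stationary point that underlies \eqref{descent} below. Marumo and Takeda \cite[Section 3.1]{MT} impose $\ip{g}{d}\le0$ and approximate stationarity as inexactness conditions for regularization powers above three. Our contribution is to reduce the whole of \cite[Theorem 2.4]{TTXY} to this comparison and stationarity, and to show that the reduction loses nothing.

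\subsection{Organization}
Section~\ref{sec2} states the method and proves the convergence theorem; the entire proof is in Subsection~\ref{main}. Section~\ref{sec3}, which the proof does not use, examines its tightness.

\subsection{Notations}
The inner product and norm are those of $\E$, and tangent vectors are regarded as vectors of $\E$. We write $f^*:=\inf_{\M}f$ and $\Delta:=f(x_0)-f^*$, where $x_0$ is the initial point.

\section{The complexity of DRSOM on manifolds}\label{sec2}
\subsection{Preliminaries of Riemannian optimization}
Very little geometry is needed; see \cite{AMS} for background. At an iterate $x_k$, the Riemannian gradient $g_k:=\operatorname{grad}f(x_k)$ lies in the tangent space $\T_{x_k}\M$, and the Riemannian Hessian $H_k:=\operatorname{Hess}f(x_k)$ is a self-adjoint operator on that space. A retraction $\Retr_{x_k}$ maps $\T_{x_k}\M$ to $\M$. For $\gamma_k>0$, the cubic model is
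\[
m_k(d):=f(x_k)+\ip{g_k}{d}+\tfrac12\ip{H_kd}{d}+\tfrac{\gamma_k}{6}\|d\|^3 .
\]
It is coercive and differentiable, with gradient $g_k+H_kd+\frac{\gamma_k}{2}\|d\|d$.

\subsection{Riemannian DRSOM}\label{main}
The algorithm and the assumption below are those of \cite{TTXY}.

\begin{algorithm}[H]
\caption{RDRSOM}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\M$, $\epsilon>0$; set $k\gets0$
\WHILE{$\|g_k\|\ge\epsilon$}
\STATE Select a linear subspace $\V_k\subset\T_{x_k}\M$ and $\gamma_k>0$
\STATE Let $d_k$ be a global minimizer of $m_k$ on $\V_k$
\STATE $x_{k+1}\gets\Retr_{x_k}(d_k)$, \ $k\gets k+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
Let $P_k$ be the orthogonal projection onto $\V_k$. There is $M>0$ such that, at every iteration,
\begin{align}
\big|f(x_{k+1})-f(x_k)-\ip{g_k}{d_k}-\tfrac12\ip{H_kd_k}{d_k}\big|&\le\tfrac M6\|d_k\|^3,\label{A1}\\
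\|g_{k+1}-g_k-H_kd_k\|&\le\tfrac M2\|d_k\|^2,\label{A2}\\
\|H_kd_k-P_kH_kd_k\|&\le\tfrac M2\|d_k\|^2.\label{A3}
\end{align}
\end{assumption}

The following is \cite[Theorem 2.4]{TTXY}, with the denominator $N$ improved to $N+1$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, let $f^*>-\infty$, and let $g_k\in\V_k$ and $M\le\gamma_k\le C$ for all $k$. If $N\ge0$ and Algorithm~\ref{alg} generates $x_0,\dots,x_{N+1}$, then
\begin{equation}\label{rate}
\min_{0\le k\le N}\|g_{k+1}\|\le\frac{12^{2/3}(2M+C)}{2M^{2/3}}\left(\frac{f(x_0)-f^*}{N+1}\right)^{2/3}.
\end{equation}
In particular, the algorithm stops after $\Ord(1/\epsilon^{3/2})$ iterations.
\end{theorem}

\begin{proof}
The first $N+1$ steps lower $f$ by at most $\Delta$ in total, so we can fix $k\le N$ with $f(x_k)-f(x_{k+1})\le\Delta/(N+1)$. Put $r:=\|d_k\|$ and $w:=g_k+H_kd_k$. The inequality $m_k(d_k)\le m_k(-d_k)$ and the stationarity of $d_k$ on $\V_k$ read, respectively,
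\begin{equation}\label{two}
\ip{g_k}{d_k}\le0,\qquad P_kw=-\tfrac{\gamma_k}{2}\,r\,d_k .
\end{equation}
As $d_k\in\V_k$, we have $\ip{w}{d_k}=-\gamma_kr^3/2$. Hence \eqref{A1} gives
\begin{equation}\label{descent}
\frac{\Delta}{N+1}\ge-\frac12\ip{g_k}{d_k}-\frac12\ip{w}{d_k}-\frac M6r^3
\ge\Big(\frac{\gamma_k}{4}-\frac M6\Big)r^3\ge\frac M{12}r^3 .
\end{equation}
As $g_k\in\V_k$, we have $w-P_kw=H_kd_k-P_kH_kd_k$. Hence \eqref{A2}, \eqref{A3} and \eqref{two} give, term by term,
\begin{equation}\label{grad}
\|g_{k+1}\|\le\|g_{k+1}-w\|+\|w-P_kw\|+\|P_kw\|\le\frac{M+M+C}{2}\,r^2 .
\end{equation}
Inserting the bound on $r$ from \eqref{descent} into \eqref{grad} proves \eqref{rate}. The right side of \eqref{rate} is below $\epsilon$ once $N+1>\frac{12\Delta}{M}\big(\frac{2M+C}{2\epsilon}\big)^{3/2}$.
\end{proof}

\subsection{Practical RDRSOM}
For subspaces that may violate \eqref{A3}, Tang et al.\ prove a slower rate \cite[Theorem 2.5]{TTXY} by the classical comparison with a gradient step. Working at a single iteration lets us fix the length of that step in advance, which removes their case distinction.

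\begin{theorem}
Let \eqref{A1} hold and $f^*>-\infty$. For all $k$, let $g_k\in\V_k$, $M\le\gamma_k\le C$, and $\ip{H_kv}{v}\le M\|v\|^2$ for $v\in\V_k$. If $N\ge1$ and Algorithm~\ref{alg} generates $x_0,\dots,x_N$, then
\[
\min_{0\le k<N}\|g_k\|\le\frac{\Delta+M/2}{\sqrt N}+\frac{C}{6N}.
\]
In particular, the algorithm stops after $\Ord(1/\epsilon^2)$ iterations.
\end{theorem}

\begin{proof}
Let $t:=1/\sqrt N$ and fix $k<N$ with $f(x_k)-f(x_{k+1})\le\Delta t^2$. Since step $k$ was taken, $g_k\ne0$. By \eqref{A1} and $\gamma_k\ge M$,
\[
f(x_{k+1})\le m_k(d_k)\le m_k\big(-tg_k/\|g_k\|\big)\le f(x_k)-t\|g_k\|+\tfrac M2t^2+\tfrac C6t^3 .
\]
Therefore $\|g_k\|\le(\Delta+M/2)t+Ct^2/6$.
\end{proof}

\section{Tightness of the analysis}\label{sec3}
The proof of Theorem~\ref{thm} uses global minimality only through the single competitor $-d_k$. Local information together with the competitor $0$ would not suffice.

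\begin{proposition}\label{local}
Theorem~\ref{thm} becomes false if $d_k$ is only required to be a nondegenerate local minimizer of $m_k$ on $\V_k$ with $m_k(d_k)\le m_k(0)$.
\end{proposition}

\begin{proof}
Take $\M=\V_k=\R$, $\Retr_x(d)=x+d$, $\gamma_k=M=6$ and
\[
f(x)=u-u^2+u^4,\qquad u=x(1-x).
\]
Then $f$ is bounded below, $f(1-x)=f(x)$, and $(f,f',f'')(0)=(0,1,-4)$. At $x_0=0$ the model equals $d(1-d)^2$ for $d\ge0$, so $d_0=1$ meets the requirement. The left sides of \eqref{A1}--\eqref{A3} are $1,2,0$, and the right sides are $1,3,3$. By symmetry, the same holds for $d_1=-1$ at $x_1=1$. The iterates can therefore alternate between $0$ and $1$ forever, with $|g_k|=1$.
\end{proof}

Next, replacing one triangle inequality in \eqref{grad} by Pythagoras' theorem gives the exact worst-case constant. Here the worst case is taken under Assumption~\ref{ass}, which constrains $f$ only at the iterates. The example prescribes derivatives along a path and interpolates them, in the manner of Cartis et al.\ \cite{CGT10}.

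\begin{proposition}
In Theorem~\ref{thm}, let $\gamma_k=\gamma$ for all $k$, and put $G:=\frac12\big(M+\sqrt{M^2+\gamma^2}\big)$ and $\delta:=\frac\gamma4-\frac M6$. Then
\begin{equation}\label{sharp}
\min_{0\le k\le N}\|g_{k+1}\|\le G\left(\frac{\Delta}{\delta(N+1)}\right)^{2/3},
\end{equation}
and for no $N\ge0$ and $\gamma\ge M>0$ can the factor $G$ be reduced.
\end{proposition}

\begin{proof}
The vectors $P_kw$ and $w-P_kw$ are orthogonal, so $\|g_{k+1}\|\le\frac M2r^2+\|w\|\le Gr^2$. Also $\delta r^3\le\Delta/(N+1)$ by \eqref{descent}. This proves \eqref{sharp}.

For the example, take $\M=\R^3$, $\Retr_x(d)=x+d$ and $0<\eta<G$. Start from any $x_0$ and any vector $g_0$ of norm $G$. For $k=0,\dots,N$, the unit vectors $d_k$ with $\ip{g_k}{d_k}=-\eta$ form a circle. Choose one for which $x_{k+1}:=x_k+d_k$ differs from all earlier points. Let $n_k$ be a unit normal to the plane $\V_k:=\operatorname{span}(g_k,d_k)$, and set
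\[
H_k:=-\tfrac\gamma2I+\tfrac1\eta g_kg_k^\top+\tfrac M2\big(n_kd_k^\top+d_kn_k^\top\big).
\]
For $v\in\V_k$,
\[
m_k(v)-m_k(0)=\Big(\ip{g_k}{v}+\frac{\ip{g_k}{v}^2}{2\eta}\Big)+\gamma\Big(\frac{\|v\|^3}{6}-\frac{\|v\|^2}{4}\Big),
\]
and $v=d_k$ minimizes both brackets. The vector $w_k:=g_k+H_kd_k=\frac12(Mn_k-\gamma d_k)$ has norm $G-M/2$. Put $g_{k+1}:=Gw_k/\|w_k\|$. With the function values $f_k:=(N+1-k)(\delta+\eta/2)$ for $0\le k\le N+1$, conditions \eqref{A1}--\eqref{A3} all hold with equality.

It remains to realize these data. Set $H_{N+1}:=0$, and let $q_k$ be the quadratic with value $f_k\ge0$, gradient $g_k$ and Hessian $H_k$ at $x_k$. Let $\chi:\R^3\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Define
\[
f(x):=\sum_{k=0}^{N+1}\chi\big((x-x_k)/\rho\big)\,q_k(x).
\]
For small $\rho>0$ the summands have disjoint supports and $f\ge-\eta$. We thus obtain a run of Algorithm~\ref{alg}, for any $\epsilon\le G$, with $\|g_0\|=\dots=\|g_{N+1}\|=G$ and $\Delta\le(N+1)(\delta+\eta/2)+\eta$. Letting $\eta\to0$ proves the claim.
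\end{proof}

\section{Conclusion}
The $\Ord(1/\epsilon^{3/2})$ bound for RDRSOM follows, for the whole range $\gamma_k\ge M$, from the two facts in \eqref{two} and one use of each inequality in Assumption~\ref{ass}. The characterization of global minimizers of the cubic model is needed neither for this bound nor for its optimal constant.

\end{document}
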